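# Age-Optimal Generation of Computation-Intensive Status Updates in Mobile Edge Computing with FCFS Exponential Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A computation-intensive status message passes through local computing, transmission and edge computing before it reduces the age of information (AoI). Kuang, Gong, Chen and Ma derived the average AoI of this system under the zero-wait generation policy. We determine the minimum average AoI over all causal generation policies, assuming first-come-first-served queues, no discarding and instantaneous feedback. The first stage may have any service distribution with finite variance, and the later stages are exponential. The minimum is characterized by an explicit system of equations. It is attained by generating a message once the first stage is idle and the time since the previous generation reaches a threshold that depends on the queue lengths. When all stages are exponential, we find the growth rate of the thresholds and prove that the minimum is strictly below the zero-wait value at every stable choice of rates. In that case, allowing only $K$ messages in flight causes a positive loss that is doubly exponentially small in $K$, and we find its logarithmic asymptotics. For arbitrary finite-variance service times, we give upper and lower bounds that differ by at most half the mean service time before the edge server.

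## I. Introduction

A remote controller can act correctly only if its view of the monitored system is recent. Age of information (AoI) measures this as the time since the freshest delivered message was generated [1].

The average AoI of elementary first-come-first-served (FCFS) queues was obtained in [1], and a general formula for the AoI distribution was given in [2]. When the source controls the generation times, Yates [3] and Sun et al. [4] showed that a threshold on the time between messages is optimal for a single server. Preemption at a single server was optimized in [5], and service disciplines for multi-hop networks with given generation times were studied in [6].

In mobile edge computing (MEC), a message must be processed as well as transmitted, so it visits several servers in series. Kuang et al. [7] compared local, remote and partial computing under the zero-wait policy. With offloading, this policy generates a message whenever the previous one reaches the MEC server. Their main result [7, Theorem 3] is a formula for the average AoI of partial computing with exponential service times. It describes one policy, and it diverges as the MEC server approaches saturation. Other generation policies were left open.

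Several later works address this question. Packet management under Poisson generation was analyzed in [8], and the offline problem with known service times was studied in [9]. The closest work is by Zhu and Gong [10], who posed the minimization of average AoI over causal policies for a channel followed by an edge server. They optimized the policies with one message in flight and proposed heuristics with two. In [11], they solved the corresponding problem for the *peak* AoI with a unit buffer, and noted that only heuristics were available for the average AoI. A related slotted system with at most two active requests was optimized by value iteration in [12]. We know of no solution of the average AoI problem with an unrestricted number of messages in flight. The difficulty is that a message generated early may queue, which delays the messages after it.

In this paper, we solve this problem for the exponential model of [7], with any number of stages. The contributions are the following.

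- We characterize the minimum average AoI over all causal policies and prove that a queue-dependent threshold policy attains it (Theorem 1). The first stage may have any finite-variance distribution, so this also solves the problem of [10] for exponential computing time.
- For all-exponential stages, we show that the threshold at a large backlog is of the order of the inverse probability that a new message avoids queueing. It follows that the minimum is strictly smaller than the values in [7, Theorems 2 and 3] (Theorem 2).
- For all-exponential stages, every finite limit on the number of messages in flight is suboptimal, including the limits used in [10]. We find the logarithm of the loss asymptotically, with its leading constant (Theorem 3).
- For arbitrary finite-variance service times, we prove a lower bound for all causal policies. It is exact when every stage is deterministic (Theorem 4).

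We use standard tools: linearization of the ratio objective as in [4], average-cost optimality equations [13], and recursion over jumps for optimal stopping [14].

Section II describes the system. Sections III and IV treat exponential and general computing times. Section V gives numerical values, and Section VI concludes. The proofs are in the appendices.

## II. System Model and Average AoI

### A. Remote Computing and Partial Computing Model

Each message visits stages $0,1,\dots,M$ in order, where $M\ge1$ and stage $M$ is the MEC server. Each stage is a non-preemptive, work-conserving FCFS server with an infinite queue. No message is discarded.

The service vectors $(S_{i,0},\dots,S_{i,M})$ of messages $i=0,1,\dots$ are independent copies of $(S_0,\dots,S_M)$. They have finite second moments, and $E[S_0]>0$. Write
$$B=S_0,\qquad U=\sum_{j<M}S_j,\qquad V=U+S_M,\qquad m=E[V].$$

*1) Remote computing:* Here $M=1$. The stages are the channel and the MEC server, with rates $\mu_t$ and $\mu_s$.

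*2) Partial computing:* Here $M=2$. The stages are the local server, the channel and the MEC server, with rates $\mu_l$, $\mu_t$ and $\mu_s$. If the device cannot compute and transmit simultaneously, we instead take $M=1$ and let $B$ be the sum of the first two times.

Local computing has one stage and is solved in [4].

### B. Message Generation Policies

Message $i$ is generated at time $g_i$ and delivered at time $t_i'$. The system starts empty and $g_0=0$. The source learns of every service completion immediately, as in [10].

A policy is *causal* if each $g_i\ge g_{i-1}$ is a stopping time of the history of the earlier messages, enlarged by an independent random seed. We require $E[g_i^2]<\infty$, since otherwise the expected area under the age curve is infinite. A policy has *window* $K\in\{1,2,\dots,\infty\}$ if the system never holds more than $K$ messages.

A message generated while stage 0 is busy can instead be generated when its service starts. This preserves all completion times and does not increase the AoI. We therefore consider only policies that generate when stage 0 is idle.

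### C. Average AoI

The AoI is $\Delta(t)=t-\max\{g_i:t_i'\le t\}$, with $\Delta(t)=t$ before $t_0'$. Following [4], the average AoI is
$$\bar\Delta=\limsup_{k\to\infty}\frac{E\int_0^{t_k'}\Delta(t)\,dt}{E[t_k']}.\tag{1}$$
For the stable zero-wait policy, this is the stationary mean computed in [7]. Let $\Delta_K^*$ be the infimum of (1) over causal policies with window $K$, and let $\Delta^*=\Delta_\infty^*$.

Put $X_i=g_i-g_{i-1}$ and $Z_i=t_i'-g_i$. Between deliveries $i-1$ and $i$, the age rises from $Z_{i-1}$ to $X_i+Z_i$. Hence, for any $\beta$ and with $\psi(y)=y^2/2-\beta y$,
$$\int_0^{t_k'}(\Delta(t)-\beta)\,dt=\sum_{i=1}^k\Big(\frac{X_i^2}{2}+X_i(Z_i-\beta)\Big)+\psi(Z_k).\tag{2}$$

## III. Minimum Average AoI with Exponentially Distributed Computing Time

In this section, the stage times are independent and $S_j$ is exponential with rate $\mu_j$ for $1\le j\le M$. We write $\mu=\mu_M$.

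### A. The Optimal Policy

The state $n=(n_1,\dots,n_M)$ lists the numbers of messages at stages $1,\dots,M$, and $|n|$ is their sum. Let $e_j$ be the unit vectors, with $e_{M+1}=0$. A completion at stage $j$ changes $n$ to $n^j=n-e_j+e_{j+1}$. Without arrivals, the state is a Markov chain $n(t)$ with generator and jump rate
$$\mathcal Au(n)=\sum_{j:n_j>0}\mu_j\big(u(n^j)-u(n)\big),\qquad q(n)=\sum_{j:n_j>0}\mu_j .$$
We write $E_n$ for expectation from state $n$.

Let $Z$ be the system time of a message generated in state $n$. Put $d(n)=E_n[Z]$, and let $p(n)$ be the probability that this message never queues. For example, in remote computing with exponential transmission time and $\rho=\mu_t/\mu_s$,
$$p(n)=(1+\rho)^{-n},\qquad d(n)=\frac{n+1}{\mu_s}+\frac{p(n)}{\mu_t}.$$

Fix $K$. The unknowns are a number $\beta$ and values $h(n)$ for $|n|<K$. For $|n|=K$, set $h(n)=0$ and $\theta(n)=\infty$. For $x\ge0$ and $|n|\le K$, define
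$$G(x,n)=\frac{x^2}{2}+x\big(d(n)-\beta\big)+h(n),\qquad c(n)=\beta-d(n)-\mathcal Ah(n),$$
and
$$\begin{aligned}
\varphi(x,n)&=c(n)-p(n)x+\sum_{j:n_j>0}\mu_j\,w(x,n^j),\\
\theta(n)&=\inf\{x\ge0:\varphi(x,n)\le0\}\qquad(|n|<K),\\
w(x,n)&=\int_x^{\max\{x,\theta(n)\}}e^{-q(n)(y-x)}\varphi(y,n)\,dy .
\end{aligned}\tag{3}$$
The chain never returns to a state it has left, so (3) is a finite recursion for each $n$, starting from $n=0$. The function $G$ is the cost of generating now, $x$ time units after the last generation, and $w$ is the gain from waiting.

Put $J=G-w$ and $\mathcal T_\beta h(n)=E_n[J(B,n(B)+e_1)]$, where $B$ is independent of the chain. The equations to be solved are
$$h(0)=0,\qquad h(n)=\mathcal T_\beta h(n)\quad(|n|<K).\tag{4}$$
Call a solution *regular* if $f(n)=h(n)-E_n[\psi(Z)]$ is bounded below and is $O(|n|+1)$. For finite $K$, every solution is regular.

**Theorem 1.** *Let stages $1,\dots,M$ be exponential, let $B$ have any distribution with positive mean and finite variance, and let $1\le K\le\infty$. Then (4) has a regular solution. For every regular solution,*
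$$\Delta_K^*=\beta,$$
*and $\theta(n)$ is finite for $|n|<K$. The minimum is attained by generating a message as soon as stage 0 is idle and the time since the last generation is at least $\theta(n)$, where $n$ is the current state.*

*Moreover, $\Delta_K^*\to\Delta^*$ as $K\to\infty$. For finite $K$, the minimum is the value of the convex program*
$$\Delta_K^*=\max_{\beta,h}\{\beta:\ h(n)\le\mathcal T_\beta h(n)\text{ for all }|n|<K\}.\tag{5}$$

*Proof:* See Appendix A.

No stability condition on the rates is needed. In the empty state, $\theta(0)=\Delta_K^*-m$, which has the same form as the single-server threshold of [4].

### B. Size of the Thresholds

Now let $B$ also be exponential, with rate $\mu_0$, as in [7]. Let $\Gamma_k$ be a sum of $k$ independent exponential times of rate $\mu$, independent of $U$. Put
$$p_k=p(ke_M)=P(\Gamma_k\le U).$$

**Theorem 2.** *Let all stages be exponential and let $K=\infty$. The optimal thresholds can be chosen so that, for a constant $C$,*
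$$\frac{1-o(1)}{\mu\,p(n)}\le\theta(n)\le\frac{C}{p(n)}\quad(|n|\to\infty),\qquad \theta(ke_M)\sim\frac1{\mu p_k}\quad(k\to\infty).\tag{6}$$
*Whenever the zero-wait policy is stable, that is, $E[U]>1/\mu$, its average AoI is strictly larger than $\Delta^*$.*

*Proof:* See Appendix B.

The last relation in (6) has a simple interpretation. Delaying a message postpones its delivery only if it would not have queued, which costs about $xp_k$ per unit of delay. The delay also makes the message fresher during the roughly $1/\mu$ time units for which the destination uses it.

### C. Limited Number of Messages in Flight

**Theorem 3.** *Let all stages be exponential. Then $\Delta_K^*>\Delta^*$ for every finite $K$. For fixed rates,*
$$\ln\frac1{\Delta_K^*-\Delta^*}\sim\Theta_K:=\sum_{k=1}^K\frac1{p_k}\qquad(K\to\infty).\tag{7}$$

*Proof:* See Appendix C.

For remote computing, (7) reads
$$\Delta_K^*-\Delta^*=\exp\Big(-(1+o(1))\frac{(1+\rho)^{K+1}}{\rho}\Big).$$
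For partial computing with $\mu_l\ne\mu_t$,
$$p_k=\frac{\mu_t(1+\mu_l/\mu_s)^{-k}-\mu_l(1+\mu_t/\mu_s)^{-k}}{\mu_t-\mu_l}.$$
Thus, for fixed rates, a window of order $\ln\ln(1/\epsilon)$ is necessary and sufficient to come within $\epsilon$ of the optimum. For partial computing, program (5) then has $O((\ln\ln(1/\epsilon))^2)$ variables.

## IV. Minimum Average AoI with Generally Distributed Computing Time

We now allow any service vector as in Section II, including dependent stage times. This covers the deterministic computing times of [7]. For a nonnegative variable $W$ with $0<E[W^2]<\infty$, let $\kappa(W)$ be the unique positive root of
$$E\big[((W-\kappa)^+)^2\big]=\kappa^2.$$
Define
$$R=\max_{0\le j\le M}\Big(S_j+\sum_{l<j}(S_l-E[S_l])\Big).$$

**Theorem 4.** *For i.i.d. service vectors with finite second moments and $E[S_0]>0$,*
$$m+\kappa(R)\le\Delta^*\le m+\kappa(V)\le m+\kappa(R)+\tfrac12E[U].\tag{8}$$
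*If all stage times are deterministic, the first inequality is an equality. If, in addition, stage $M$ is the slowest, the last inequality is also an equality.*

*Proof:* See Appendix D.

The value $m+\kappa(V)$ is the known optimum with one message in flight [4], [10]. The new part is the lower bound. It shows that overlapping the stages saves at most $E[U]/2$, and that the constant $1/2$ is sharp.

## V. Numerical Analysis

Consider remote computing with exponential times and $\mu_s=1$. The table compares the formula in [7, Theorem 2] with the bounds in (8), rounded outward.

| $\mu_t$ | Zero-wait | Lower bound on $\Delta^*$ | Upper bound on $\Delta^*$ |
|---|---|---|---|
| 0.5 | 5.67 | 4.87 | 5.24 |
| 0.9 | 11.37 | 3.33 | 3.64 |
| 1 | unstable | 3.16 | 3.45 |

As $\mu_t$ approaches $\mu_s$, the zero-wait AoI diverges while $\Delta^*$ stays bounded. The ratio between them can therefore be arbitrarily large.

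## VI. Conclusions

We have characterized the minimum average AoI of remote and partial computing over all causal generation policies when the stages after the first are exponential. A queue-dependent threshold policy is optimal. With all stages exponential, zero-wait and every finite window are suboptimal, although the loss from a window decays doubly exponentially. When the later stages have general distributions, we have only the bounds (8), and the exact optimum remains open.

## Appendix A: Proof of Theorem 1

In the appendices, $C$ denotes constants that depend only on $M$ and the service distributions. In particular, they do not depend on $K$.

**1) Coupling.** Drive stage $j\ge1$ by a Poisson clock of rate $\mu_j$. Each ring completes the message in service, if there is one. Write $n\preceq n'$ if $\sum_{l\le j}n_l\le\sum_{l\le j}n_l'$ for every $j$.

Common clocks preserve this order. Indeed, a ring of clock $j$ changes only the $j$th partial sum. If the two $j$th sums are equal and $n_j'>0$, then $n_j\ge n_j'>0$, so both sums decrease.

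Let $F_j$ be the time at which the $j$th partial sum of $n(t)$ reaches zero. By the FCFS recursion, a message generated at time $\tau$ is delivered at
$$\max\{\tau+V,H\},\qquad H=\max_{1\le j\le M}(F_j+S_j+\dots+S_M).\tag{9}$$
Consequently,
$$p(n)=P_n(V\ge H)=P_n(F_j\le S_0+\dots+S_{j-1}\text{ for all }j)>0.$$
In the order $\preceq$, the function $d$ is nondecreasing and $p$ is nonincreasing. In particular, $p(n)\le p(|n|e_M)$. Taking the right derivative at $t=0$ in $t+E_n[d(n(t))]=E_n[\max\{t+V,H\}]$ gives
$$1+\mathcal Ad=p.\tag{10}$$

We have $Z\ge F_M+S_M$, and $F_M$ stochastically dominates $\Gamma_{|n|}$. Also, $Z-B$ is at most a sum of $M(|n|+1)$ exponential times. Hence
$$d(n)\ge\frac{|n|+1}{\mu},\qquad E_n[Z^2]\le C(|n|+1)^2.\tag{11}$$

**2) The stopping problem.** Fix any $(\beta,h)$. Induction in (3) gives the following for $|n|<K$:

- The function $\varphi(\cdot,n)$ is continuous and decreases with slope at most $-p(n)$. Hence $\theta(n)<\infty$.
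- The function $w(x,n)=\int_0^\infty e^{-q(n)t}\varphi(x+t,n)^+dt$ is nonnegative and nonincreasing in $x$. It is positive exactly when $x<\theta(n)$.

For $|n|=K$, the integral in (3) converges and grows at most linearly in $x$, because $q(n)>0$. In both cases, $w$ is continuously differentiable in $x$, with $\partial_xw-qw=\varphi\,\mathbf 1\{x<\theta(n)\}$.

By (10), $(\partial_x+\mathcal A)G=px-c$. Therefore
$$(\partial_x+\mathcal A)J=r,\qquad r(x,n):=-\varphi(x,n)\mathbf 1\{x\ge\theta(n)\}\ge0.\tag{12}$$
For $|n|<K$, we also have
$$p(n)(x-\theta(n))^+\le r(x,n)\le x+|c(n)|.\tag{13}$$

Let $\tau$ be a stopping time in any filtration for which the chain is Markov. Suppose that $E[\tau^2]<\infty$ and $|n(\tau)|<K$. Only finitely many states are reachable, and $J=O(1+x^2)$ on them. Dynkin's formula and dominated convergence give
$$E_n[G(x+\tau,n(\tau))]=J(x,n)+E_n\Big[\int_0^\tau r(x+t,n(t))\,dt+w(x+\tau,n(\tau))\Big].\tag{14}$$
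We call the quantity in the last bracket the *regret*. It is nonnegative. It vanishes for
$$\tau^*=\inf\{t\ge0:x+t\ge\theta(n(t))\}\le F_M+\theta(0).$$
Thus $J(x,n)$ is the minimum of the left side of (14), and
$$\mathcal T_\beta h(n)=\min E_n\Big[\frac{X^2}2+X(d(N)-\beta)+h(N)\Big].\tag{15}$$
Here a message is generated at time 0 in state $n$. The minimum is over causal choices of the next generation time $X\ge B$, and $N$ is the state at that time, with $|N|<K$.

By (15), $\mathcal T_\beta h(n)$ is a finite concave function of $\beta$ and finitely many values of $h$, so it is continuous. It is strictly decreasing in $\beta$, since $E[X]\ge E[B]>0$.

If $h$ is nondecreasing on $\{|n|<K\}$, then $J(x,\cdot)$ and $\mathcal T_\beta h$ are nondecreasing. To see this, couple two ordered states and use the stopping time of the larger one for both.

**3) Existence for finite $K$.** Let $\mathcal H$ be the compact convex set of nondecreasing functions on $\{|n|<K\}$ with $h(0)=0$ and $h(n)\le E_n[Z^2]/2$. For $h\in\mathcal H$, the choice $X=Z$ in (15) gives
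$$\mathcal T_\beta h(n)\le E_n\big[Z^2/2+Z(m-\beta)\big].\tag{16}$$
So $\mathcal T_\beta h(0)\le0$ at $\bar\beta=m+E[V^2]/(2m)$. Since $d\ge m$ and $h\ge0$, we also have $\mathcal T_mh(0)\ge0$.

Hence $\mathcal T_\beta h(0)=0$ has a unique root $\beta(h)\in[m,\bar\beta]$, which is continuous in $h$. By (16), the continuous map $h\mapsto\mathcal T_{\beta(h)}h$ takes $\mathcal H$ into itself. Brouwer's theorem gives a solution of (4).

**4) Uniform bounds and $K=\infty$.** Let $L$ be the time between the deliveries of the two messages in (15). Since
$$G(x,n)=E_n[\psi(x+Z)]+f(n),\tag{17}$$
equation (4) becomes
$$f(n)=\min E_n[\psi(Z+L)-\psi(Z)+f(N)].\tag{18}$$
The last-stage service time $S_M'$ of the second message is independent of $Z$ and satisfies $S_M'\le L$. Also, $\psi(b)-\psi(a)\ge-\beta^2/2$ for $0\le a\le b$. Thus $\psi(Z+L)-\psi(Z)\ge(Z-\beta)S_M'-\beta^2/2$, and
$$f(n)\ge\frac{d(n)-\beta}{\mu}-\frac{\beta^2}2+\min f.$$
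At a minimizer of $f$, this forces $d(n)\le\beta+\mu\beta^2/2$, so $|n|\le C$ by (11). Since $h\ge0$, it follows that $\min f\ge-C$. Together with (16), this yields
$$\frac{|n|}{\mu^2}-C\le f(n)\le m\,d(n)\le C(|n|+1).\tag{19}$$

Choose a subsequence $K\to\infty$ along which $\beta$ and every $h(n)$ converge. For $K>|n|+1$, the expression $\mathcal T_\beta h(n)$ does not otherwise depend on $K$. By continuity, the limit solves (4) for $K=\infty$. It is nondecreasing and satisfies $0\le h(n)\le E_n[Z^2]/2$ and (19). In particular, it is regular.

**5) Optimality.** Take any regular solution and any causal policy with window $K$. Let $N_i$ be the state in which message $i$ is generated. Let $\Lambda_i\ge0$ be the expected regret between its departure from stage 0 and $g_{i+1}$. By memorylessness, (4) and (14),
$$E\Big[\frac{X_{i+1}^2}2+X_{i+1}(Z_{i+1}-\beta)+h(N_{i+1})\Big]=E[h(N_i)]+\Lambda_i .$$
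All terms are finite, since $|N_i|\le i$. Summing and using (2),
$$E\int_0^{t_k'}(\Delta(t)-\beta)\,dt=\sum_{i<k}\Lambda_i-E[f(N_k)].\tag{20}$$

Note that $E[t_k']\ge kE[B]\to\infty$. Regularity, (11) and $\int_0^{t_k'}\Delta\,dt\ge Z_k^2/2$ give, for a constant $C'$,
$$-C'\le E[f(N_k)]\le C'E[Z_k]\le C'\Big(2E\int_0^{t_k'}\Delta(t)\,dt\Big)^{1/2}.$$
If $\bar\Delta<\infty$, the last expression is $o(E[t_k'])$. Therefore
$$\bar\Delta=\beta+\limsup_{k\to\infty}\frac{\sum_{i<k}\Lambda_i}{E[t_k']}.\tag{21}$$
If $\bar\Delta=\infty$, then (21) still holds because $f$ is bounded below. Thus every policy has $\bar\Delta\ge\beta$. The threshold policy has zero regret and attains $\beta$.

Since $\Delta_K^*$ is nonincreasing in $K$, Step 4 now gives $\Delta_K^*\to\Delta^*$.

Finally, let $K$ be finite and suppose only that $h\le\mathcal T_\beta h$. Adding a constant, we may take $h(0)=0$. Then (20) holds with "$\ge$" and $f$ is bounded, so $\beta\le\Delta_K^*$. This proves (5). Its feasible set is convex by the concavity in Step 2. ∎

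## Appendix B: Proof of Theorem 2

We use the solutions constructed in Appendix A. Steps 1 and 2 hold for every $K$ and $|n|<K$, with estimates uniform in $K$. Write $k=|n|$ and $k'=\lfloor\sqrt k\rfloor$.

Let $W$ be a fixed finite sum of exponential times, independent of $\Gamma_{k'}$. A Chernoff bound gives
$$E\big[((W-\Gamma_{k'})^+)^2\big]=o(k^{-a})\quad\text{for every }a>0.\tag{22}$$

**1) An identity for $c(n)$.** Let $\ell(n)=E_n[L]$ under the threshold rule. Then $\ell(n)\ge1/\mu$.

Fix $x>0$ and its optimal time $\tau^*$. The function $y\mapsto E_n[G(y+\tau^*,n(\tau^*))]$ lies above $J(y,n)$ and touches it at $y=x$. Their derivatives therefore agree there:
$$\partial_xJ(x,n)=E_n[x+\tau^*+d(n(\tau^*))]-\beta.$$
Put $n^+=n(B)+e_1$ and $n^-=n(B)+e_2$. The second message is delivered at time $Z+L$, so
$$E_n[\partial_xJ(B,n^+)]=d(n)+\ell(n)-\beta.\tag{23}$$
For any function $u$, the definition of $\mathcal A$ gives
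$$\mathcal A[u(\cdot+e_1)](n)=\mathcal Au(n+e_1)+\mu_1\mathbf 1\{n_1=0\}\big(u(n+e_1)-u(n+e_2)\big).$$
Apply $\mathcal A$ to (4), and use that it commutes with the transition semigroup. With (12) and (23), we obtain
$$c(n)=\ell(n)-\delta(n),\tag{24}$$
where
$$\delta(n)=E_n\Big[r(B,n^+)+\mu_1\mathbf 1\{n_1(B)=0\}\big(J(B,n^+)-J(B,n^-)\big)\Big].$$
Since $n^-\preceq n^+$, we have $\delta(n)\ge0$.

**2) Upper bounds.** For any $a$,
$$\psi(Z+L)-\psi(Z)=(Z-\beta)L+\frac{L^2}2\ge(a-\beta)L-\frac{((a-Z)^+)^2}{2}.$$
By (18) and (19),
$$(a-\beta)\ell(n)\le f(n)+C+\tfrac12E_n\big[((a-Z)^+)^2\big].\tag{25}$$
The choice $a=\beta+1$ bounds $\ell$ on bounded sets of states. For large $k$, take $a=(k-k^{2/3})/\mu$. The fourth central moment of $\Gamma_k$ is $O(k^2)$, and $Z$ dominates $\Gamma_k$. Hence the last term of (25) is $O(k^{2/3})$. With (19), this proves
$$\ell(n)\le C.\tag{26}$$

For $n=ke_M$, let $\sigma$ be the time at which only $k'$ of the initial messages remain. For large $k$, the choice $X=\max\{B,\sigma\}$ is allowed in (18), and it gives $|N|\le k'+1$.

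The second message reaches stage $M$ by time $\sigma+U+U'$, where $U'$ is its total service time before that stage. Also, $Z\ge F_M$, and $F_M-\sigma$ is distributed as $\Gamma_{k'}$. Therefore
$$S_M'\le L\le S_M'+(U+U'-\Gamma_{k'})^+.$$
By (18), (19), (22) and the Cauchy–Schwarz inequality,
$$f(ke_M)\le d(ke_M)/\mu+O(\sqrt k)=k/\mu^2+O(\sqrt k).$$
Thus (24)–(26) give $c(n)\le C$ and $c(ke_M)\le1/\mu+o(1)$.

Suppose that $x\ge0$ and $xp(n')\ge c(n')$ for every state $n'$ reachable from $n$, including $n$. Induction in (3) then gives $w(x,n')=0$ for all these states, so $\theta(n)\le x$. Since $p(n')\ge p(n)$ and $p_k\to0$, we conclude, uniformly in $K$, that
$$\theta(n)\le\frac C{p(n)},\qquad\theta(ke_M)\le\frac{1+o(1)}{\mu p_k}.\tag{27}$$

**3) A first lower bound.** From now on, $K=\infty$. Let $\sigma$ be the first time at which $|n(t)|=k'$. By (9), postponing a generation from time 0 to $\sigma$ delays its delivery by at most $(V-(F_M-\sigma))^+$. Here $F_M-\sigma$ is independent of $V$ and dominates $\Gamma_{k'}$.

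Equations (17), (19) and (22), with the Cauchy–Schwarz inequality, give
$$E_n[G(k+\sigma,n(\sigma))]-G(k,n)\le O(\sqrt k)-k/\mu^2 .$$
For large $k$, this is negative, so $w(k,n)>0$. Hence
$$\theta(n)>|n|\quad\text{for all sufficiently large }|n|.\tag{28}$$

**4) The sharp lower bound.** We show that $\delta(n)\to0$. Let $\zeta$ be the time needed after $B$ for clocks $1,\dots,M$ to ring in this order. It is a sum of $M$ exponential times.

On $\{n_1(B)=0\}$, run two copies from $n^+$ and $n^-$ with common clocks. They differ only in the position of the last message. In the first copy, this message advances at each ring of its current stage until it leaves or shares a stage with an older message. The copies then coincide, because in the second copy it is at least as far advanced and cannot overtake. Thus they coincide by time $B+\zeta$.

Let $\mathcal E$ be the event that $B+\zeta\le k/2$ and clock $M$ rings at most $k/2$ times in $[0,B+\zeta]$. Exponential and Poisson tail bounds show that $P(\mathcal E^c)$ decays exponentially in $k$. On $\mathcal E$, at least $k/2$ messages remain until time $B+\zeta$. For large $k$, (28) then implies that $r(B,n^+)=0$ and that the optimal waiting time $\tau$ from $(B,n^-)$ exceeds $\zeta$.

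Use $\tau$ in both copies to bound $J(B,n^+)-J(B,n^-)$ from above. The two stopping costs agree unless $\tau<\zeta$. In that case, $\mathcal E$ fails and the costs differ by at most $C(1+B+\zeta)k^2$. By (13) and $|c(n)|\le C(|n|+1)^2$, the same bound applies to $r(B,n^+)$. Hence
$$\delta(n)\le Ck^2E\big[(1+B+\zeta)\mathbf 1_{\mathcal E^c}\big]\to0.$$
By (24), $c(n)\ge1/\mu-o(1)$. Since $w\ge0$, recursion (3) gives $\theta(n)\ge c(n)/p(n)$. Together with (27), this proves (6).

**5) Zero-wait.** Fix $k\ge2$ with $\theta(ke_M)>1$. Under stable zero-wait, stage $M$ is a $GI/M/1$ queue that starts empty. Thus $P(N_i=e_M)$ is bounded away from zero for $i\ge1$.

From that state, there is a fixed positive probability that the next $k-1$ inter-generation times are at most 1 and that no delivery occurs meanwhile. The last of these generations incurs regret at least $w(1,ke_M)>0$. Hence $\liminf_i\Lambda_i>0$. Since $E[t_i']=O(i)$, (21) gives $\bar\Delta>\Delta^*$. ∎

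## Appendix C: Proof of Theorem 3

Throughout this appendix, $\theta$, $r$, $w$ and $\Lambda_i$ refer to the solution for $K=\infty$. Let $\nu=\min_{0\le j<M}\mu_j$.

A sum of $k$ independent exponential times of rate $\lambda$, independent of $U$, is at most $U$ with probability
$$(1+\nu/\lambda)^{-k+o(k)}.\tag{29}$$
The lower bound holds because $U$ dominates an exponential time of rate $\nu$. The upper bound follows from the Chernoff bound $E[e^{sU}](1+s/\lambda)^{-k}$ with $s\uparrow\nu$. In particular, $\Theta_K=(1+\nu/\mu)^{K+o(K)}$.

**1) Upper bound on the loss.** Use the thresholds $\theta$, but forbid generation when $|n|=K$. Regret after message $i$ can occur only on the following event $\mathcal E_i$: at some time $t$ during its wait, the state satisfies $|n|=K$ and $t-g_i\ge\theta(n)$.

By (13), the regret is at most $Z_i^2+CK^2Z_i$. Every fixed $L^s$ norm of $Z_i$ is $O(K)$. Hölder's inequality therefore gives, for each $\eta\in(0,1)$,
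$$\Lambda_i\le C_\eta K^3P(\mathcal E_i)^{1-\eta}.\tag{30}$$

On $\mathcal E_i$, relabel the messages present at time $t$ as $1,\dots,K$, and put $g_{K+1}=t$. At time $g_{k+1}$, messages $1,\dots,k$ are all present. By (6) and the monotonicity of $p$,
$$g_{k+1}-g_k\ge\frac{1-o(1)}{\mu p_k}\qquad(k\to\infty).$$

Call a stage $j\ge1$ *slow* if $\mu_j<\mu$. Choose $\gamma\in(0,1)$ such that $(1+\nu/\mu_j)^\gamma>1+\nu/\mu$ for every slow stage, and put $k_0=\lceil\gamma K\rceil$. By (29), the terms with $k\le k_0$ contribute $o(\Theta_K)$ to $\Theta_K$. Hence
$$t-g_{k_0+1}\ge(1-o(1))\Theta_K/\mu.\tag{31}$$
There are two cases.

*Case 1: Message 1 has passed every slow stage by time $g_{k_0+1}$.* Consider the time it spends after the last slow stage, or after stage 0 if none is slow. This is bounded by the remaining service of itself and the messages ahead of it, so it is stochastically at most $\Gamma_{MK}$. For every $\eta\in(0,1)$,
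$$P(\Gamma_{MK}\ge s)\le\eta^{-MK}e^{-(1-\eta)\mu s}.$$
By (31) and $K=o(\Theta_K)$, this case has probability at most $e^{-(1-o(1))\Theta_K}$.

*Case 2: Message 1 has not passed some slow stage $j$ by time $g_{k_0+1}$.* Then at least $k_0$ messages must still pass stage $j$. By (29), the state at that time satisfies $p(n)\le(1+\nu/\mu_j)^{-k_0+o(K)}$.

By (6) and the choice of $\gamma$, we get $g_{k_0+1}-g_{k_0}\ge\omega_K\Theta_K$ for a deterministic sequence $\omega_K\to\infty$. Message 1 spends at least this long in stages $1,\dots,M$. The same Erlang tail bound, with rate $\min_{j\ge1}\mu_j$, shows that this case has probability $o(e^{-\Theta_K})$.

Thus $P(\mathcal E_i)\le e^{-(1-o(1))\Theta_K}$, uniformly in $i$. Combine this with (21), (30) and $E[t_k']\ge kE[B]$. Since $\eta$ is arbitrary,
$$\Delta_K^*-\Delta^*\le e^{-(1-o(1))\Theta_K}.$$

**2) Lower bound on the loss.** Use the optimal window-$K$ policy constructed in Appendix A, with thresholds $\theta_K$. Set
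$$s_K=\sum_{k=1}^{K-1}\theta_K(ke_M)+\theta(Ke_M)+2MK^2+1.$$
By (27), $\mu s_K\le(1+o(1))\Theta_K$.

Relabel any message as message 1, and condition on the history at $g_1$. Consider the event that

- every remaining service time of the older messages is at most 1;
- every service time of messages $1,\dots,K$ before stage $M$ is at most 1;
- $S_{1,M}>s_K$.

By independence and memorylessness, this event has probability at least $e^{-CK-\mu s_K}$.

On this event, the older messages leave by time $g_1+MK$. Each message $k\le K$ reaches stage $M$ by time $g_k+2MK$, and message 1 stays in the system beyond $g_1+s_K$. Induction on $k$ gives
$$g_{k+1}-g_k\le2MK+\theta_K(ke_M)\qquad(k<K).$$
Hence the state is $Ke_M$ throughout the unit interval starting at $g_K+2MK+\theta(Ke_M)$. The window forbids generation during this interval, while $r\ge p_K$ by (13). Therefore
$$\Lambda_i\ge p_Ke^{-CK-\mu s_K}\qquad(i\ge K-1).$$

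By (26), this policy has $E[t_k']\le C(k+1)$. So (21) gives
$$\Delta_K^*-\Delta^*\ge C^{-1}p_Ke^{-CK-\mu s_K}.$$
The right side is positive for every $K$ and is at least $e^{-(1+o(1))\Theta_K}$. ∎

## Appendix D: Proof of Theorem 4

Put $\kappa=\kappa(R)$ and $\beta=m+\kappa$. Let $\mathcal G_i$ be generated by the random seed and the service vectors of messages $0,\dots,i-1$. By causality, $g_i$ is $\mathcal G_i$-measurable. Define
$$v_i=E[Z_i\mid\mathcal G_i]-m\ge0,\qquad A_i=X_{i+1}+v_{i+1}=E[t_{i+1}'-g_i\mid\mathcal G_{i+1}]-m .$$

Message $i+1$ cannot start service at stage $j$ before message $i$ leaves it. Thus
$$t_{i+1}'-g_i\ge\sum_{l\le j}S_{i,l}+\sum_{l\ge j}S_{i+1,l}.$$
Taking conditional expectations and maximizing over $j$ gives $A_i\ge R_i$. Here $R_i$ is $R$ evaluated for message $i$, and it is independent of $\mathcal G_i$. Also, $t_{i+1}'\ge t_i'$ gives $E[A_i\mid\mathcal G_i]\ge v_i$.

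It follows that
$$E[(A_i-\kappa)^2\mid\mathcal G_i]\ge(v_i-\kappa)^2.\tag{32}$$
Indeed, if $v_i\ge\kappa$, this is Jensen's inequality. If $0\le v_i<\kappa$, the left side is at least $E[((R-\kappa)^+)^2]=\kappa^2$.

By (32),
$$\begin{aligned}
E\Big[\frac{X_{i+1}^2}2+X_{i+1}(Z_{i+1}-\beta)\Big]&=\tfrac12E\big[(A_i-\kappa)^2-(v_{i+1}-\kappa)^2\big]\\
&\ge\tfrac12E\big[(v_i-\kappa)^2-(v_{i+1}-\kappa)^2\big].
\end{aligned}$$
Jensen's inequality also gives $E[\psi(Z_k)]\ge\frac12E[(v_k-\kappa)^2]-\beta^2/2$. Substituting into (2) and telescoping,
$$E\int_0^{t_k'}(\Delta(t)-\beta)\,dt\ge-\beta^2/2.$$
Since $E[t_k']\to\infty$, we obtain $\Delta^*\ge m+\kappa(R)$.

For the upper bound, use the policy of [4]: $X_{i+1}=\max\{\kappa(V),V_i\}$, where $V_i$ is the total service time of message $i$. No message queues, so
$$\bar\Delta=m+\frac{E[X_1^2]}{2E[X_1]}=m+\kappa(V).$$

Next, $V\le R+E[U]$. With $\kappa'=\kappa+E[U]/2$, Minkowski's inequality gives
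$$\|(V-\kappa')^+\|_2\le\|(R-\kappa)^+\|_2+E[U]/2=\kappa'.$$
Hence $\kappa(V)\le\kappa'$, which completes (8).

For deterministic times, $R=\max_jS_j$, $\kappa(R)=R/2$ and $\kappa(V)=m/2$. Periodic generation with period $R$ causes no queueing and attains $m+R/2$. If $R=S_M$, then $\kappa(V)-\kappa(R)=E[U]/2$. ∎
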